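\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathbb B}
\newcommand{\D}{\mathrm D}
\newcommand{\E}{\mathrm E_\infty}
\newcommand{\Ha}{\mathrm H}
\newcommand{\Le}{\mathrm L}
\newcommand{\W}{\mathrm W}
\newcommand{\Co}{\mathrm C}
\newcommand{\T}{\mathrm T}
\newcommand{\bG}{\mathbf G}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\mO}{\mathcal O}
\newcommand{\mE}{\mathcal E}
\newcommand{\mP}{\mathcal P}
\newcommand{\Om}{\Omega}
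\newcommand{\e}{\varepsilon}
\newcommand{\p}{\partial}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title[Supremal functionals without absolute minimisers]{Supremal functionals without absolute minimisers in the vectorial and higher order Calculus of Variations in $\mathrm L^\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
G.\,Aronsson introduced absolute minimisers in the 1960s as the appropriate solutions of variational problems in $\Le^\infty$. For first order problems with one-dimensional domain or target they exist under mild convexity and coercivity assumptions. For general vectorial and higher order problems their existence has been an open question. We show that the answer is negative in the class of convex coercive Carath\'eodory supremands. Let $n\geq2$ and $(N,k)\neq(1,1)$. On every non-empty bounded open set $\Om\subseteq\R^n$ we construct a \emph{measurable} weight $a$, lying between two positive constants, and polynomial boundary data for which $\esssup a|\D^ku|$ has no absolute minimiser in $\W^{k,\infty}(\Om;\R^N)$. If $\Om$ is convex, this remains true when minimality is required only on compactly contained subsets. Consequently, existence holds for all convex coercive Carath\'eodory supremands $\Ha(x,\D^ku)$ of linear growth and all data \emph{precisely when $n=1$ or $N=k=1$}. Moreover, the semi-differential inequality which Katzourakis recently identified as the Euler--Lagrange condition in $\Le^\infty$ may have no solution with given boundary values. Finally, for $k=1$ and $n,N\geq2$ we construct a $\Co^\infty$ supremand $\Ha(x,u,\D u)$, level-convex and coercive in $\D u$, for which no map on the unit ball with zero boundary values minimises on all open subsets.
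\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\noindent\textbf{The context.} Let $n,N,k\in\N$. Throughout, $\Om\subseteq\R^n$ is a non-empty bounded open set. A Carath\'eodory function $\Ha$, the supremand, defines the supremal functional
\begin{equation}\label{1.1}
\E(u,\mO):=\esssup_{\mO}\Ha\big(\cdot,u,\D u,\ldots,\D^ku\big),\qquad u\in\W^{k,\infty}(\Om;\R^N),\quad\mO\subseteq\Om .
\end{equation}
A minimiser of $\E(\cdot,\Om)$ can usually be improved on subsets where its energy is not maximal. For this reason Aronsson \cite{A1,A2} asked for minimality on all subdomains at once. We follow the terminology of \cite{K}.

\begin{definition}[Minimality notions]
Let $u\in\W^{k,\infty}(\Om;\R^N)$ and consider the condition
\begin{equation}\label{1.2}
\E(u,\mO)\leq\E(u+\phi,\mO)\quad\text{for all }\phi\in\W^{k,\infty}_0(\mO;\R^N).
\end{equation}
We call $u$ an \emph{absolute minimiser} if \eqref{1.2} holds for every open $\mO\subseteq\Om$, a \emph{localised absolute minimiser} if it holds for every open $\mO\Subset\Om$, and a \emph{global minimiser} if it holds for $\mO=\Om$.
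\end{definition}

The basic question is whether the class $\W^{k,\infty}_g(\Om;\R^N):=g+\W^{k,\infty}_0(\Om;\R^N)$ contains an absolute minimiser when $\Ha$ is suitably convex and coercive.

\head{The motivation.} Katzourakis \cite{K} has recently computed the one-sided derivatives of \eqref{1.1}, for all $n,N,k$ and for supremands which are merely measurable in $x$. Under convexity assumptions he characterised absolute minimisers by a Partial Differential Inequality (PDI), namely the non-negativity of the semi-differential. The PDI thus takes the role of the Euler--Lagrange equations. For convex coercive integral functionals with standard growth, those equations can be solved for all $n,N,k$, however rough the coefficients are. We ask whether the same is true of the PDI.

\head{State-of-the-art.} For $N=k=1$, absolute minimisers exist in great generality, by the work of Aronsson \cite{A2}, Jensen \cite{J}, Barron--Jensen--Wang \cite{BJW} and Champion--De Pascale--Prinari \cite{CDP}. For $n=1$ we refer to \cite{BJW,AK} when $k=1$, and to \cite{KP,DK} when $k=2$. There are also existence theorems for second order supremands which depend on $\D^2u$ through an elliptic operator \cite{KM,CKM2}.

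Carano, Katzourakis and Moser \cite[Section 1]{CKM1} record the existence problem for \eqref{1.1} as open, both for $k=1$, $n,N\geq2$ and for $N=1$, $n,k\geq2$; see also \cite[Section 2]{M}. They prove existence for a weaker notion, in which the variations are compactly supported in $\mO$. It is known that uniqueness can fail in the vectorial case \cite{SS}, and that solutions of the Aronsson system need not minimise \cite{KS}. We know of no earlier example of a convex coercive problem without absolute minimisers.

\head{Non-existence for the weighted model functional.} Our principal result concerns
\begin{equation}\label{1.3}
\E(u,\mO)=\esssup_{\mO}\,a\,|\D^ku|,
\end{equation}
where $|\cdot|$ is the Euclidean norm.

\begin{theorem}[Non-existence of absolute minimisers]\label{ThmA}
Let $n\geq2$ and $(N,k)\neq(1,1)$. For every $\Om$ there exist a polynomial map $g:\R^n\to\R^N$ of degree $k$ and a Borel function $a$ on $\Om$, with $0<\inf a\leq\sup a<\infty$, such that the following hold for \eqref{1.3}.
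\begin{itemize}
\item[(i)] The class $\W^{k,\infty}_g(\Om;\R^N)$ contains global minimisers, but none of them is a localised absolute minimiser. In particular, it contains no absolute minimiser.
\item[(ii)] If $\Om$ is convex, this class contains no localised absolute minimiser at all.
\end{itemize}
\end{theorem}

Up to a translation and a dilation, the data are $g(x)=x$ when $n=N=2$ and $k=1$, and a multiple of $x_1x_2$ when $N=1$ and $k=2$. The restrictions on $(n,N,k)$ are sharp.

\begin{theorem}[Classification]\label{ThmB}
Fix $n,N,k$ and $\Om$. Consider the Carath\'eodory supremands $\Ha=\Ha(x,\D^ku)$ such that, for some $c_0>0$ and a.e.\ $x\in\Om$,
\begin{equation}\label{1.4}
\Ha(x,\cdot)\text{ is convex},\qquad c_0|\mathbf X|\leq\Ha(x,\mathbf X)\leq c_0^{-1}(1+|\mathbf X|)\quad\text{for all }\mathbf X .
\end{equation}
Then the following are equivalent.
\begin{itemize}
\item[(i)] For every such $\Ha$ and every $g\in\W^{k,\infty}(\Om;\R^N)$, there is an absolute minimiser in $\W^{k,\infty}_g(\Om;\R^N)$.
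\item[(ii)] Either $n=1$, or $N=k=1$.
\end{itemize}
\end{theorem}

The new implication is (i)$\,\Rightarrow\,$(ii). The converse follows by the known method of $\Le^p$ approximation (cf.\ \cite{BJW,CDP,AK,KP}), and we include its short proof.

\head{Relation to the semi-differential PDI.} The supremand $a^2|\D^ku|^2$ has the same absolute minimisers as \eqref{1.3}. It is convex and satisfies the hypotheses of \cite{K}. Its PDI reads
\begin{equation}\label{1.5}
\esssup_{\{\phi\neq0\}\cap\{a|\D^ku|\,\geq\,\E(u,\{\phi\neq0\})-\delta\}}\big[a^2\,\D^ku:\D^k\phi\big]\geq0
\end{equation}
for all $\delta>0$ and all non-zero $\phi\in\W_0^{k,\infty}(\Om;\R^N)$, with $\E$ as in \eqref{1.3}.

\begin{corollary}[An unsolvable Dirichlet problem]\label{Cor}
Let $n,N,k,a,g$ be as in Theorem~\ref{ThmA}. Then \eqref{1.5} has no solution in $\W^{k,\infty}_g(\Om;\R^N)$. Further, no subsequential limit as $p\to\infty$ of the minimisers of $\|a\D^ku\|_{\Le^p(\Om)}$ with boundary data $g$ is a localised absolute minimiser.
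\end{corollary}

\head{Non-existence for smooth supremands.} If dependence on $u$ is allowed, then smoothness of the supremand does not restore existence. This requires a different construction.

\begin{theorem}[A smooth counterexample]\label{ThmC}
Let $k=1$ and $n,N\geq2$, and let $\B\subseteq\R^n$ be the open unit ball. There exists $\Ha\in\Co^\infty(\overline\B\times\R^N\times\R^{N\times n})$ such that every $\Ha(x,\eta,\cdot)$ has convex sublevel sets,
\begin{equation}\label{1.6}
C^{-1}|P|^2-C\leq\Ha(x,\eta,P)\leq C(1+|P|^2)
\end{equation}
for some $C>0$, and the following holds. Global minimisers exist in $\W^{1,\infty}_0(\B;\R^N)$, but each of them violates \eqref{1.2} on some smaller concentric ball. In particular, this class contains no absolute minimiser. There is also a locally Lipschitz supremand, convex in $P$, with the remaining properties above.
\end{theorem}

For $n=1$, continuity, level-convexity and \eqref{1.6} suffice for the existence of a global minimiser which is a localised absolute minimiser \cite{AK}.

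\begin{remark}[On the scope of the results]
In Theorem \ref{ThmA} the weight is discontinuous and the ratio $\sup a/\inf a$ is large. In Theorem \ref{ThmC} no convexity in $u$ is asserted, and localised absolute minimisers which are not global minimisers are not excluded. Neither theorem decides the unweighted case $a\equiv1$.
\end{remark}

\head{The mechanism.} We describe the proof of Theorem \ref{ThmA} for $n=N=2$, $k=1$ and $g(x)=x$. The weight is small except near a network of segments. The network contains long ``wires'' $W_j$, alternately horizontal and vertical. Each $W_j$ starts at a point of $W_{j+1}$, ends at a point where $u$ is prescribed, and carries the weight $1-1/j$. The junctions form a staircase which converges geometrically to the origin (Figure \ref{Fig}).

Absolute minimality then makes two incompatible demands. Among the wires of index at most $J$, the wire $W_J$ has the largest energy, so its image must be almost straight. Since this holds for every $J$, the map $u$ is almost the identity along the staircase. But the identity can be improved there by a fixed amount, by displacing all the junctions simultaneously. The displacement needs two independent quantities. These are two components of $u$ if $k=1$, and two derivatives of order $k-1$ if $k\geq2$.

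The closest earlier construction is due to Sheffield and Smart \cite[Section 2.2]{SS}. They used an infinite chain of T-shaped ``amplifiers'' with increasing energies to show that tight extensions on infinite graphs need not be unique. Our staircase builds on that idea. Here the long wires force a configuration which is not minimal, and Whitney's extension theorem carries the obstruction from the network to the open set $\Om$.

\section{Preliminaries on jets and Whitney fields}

\noindent\textbf{Generalities.} We write $|\D^k\phi|^2=\sum|\p_{i_1}\cdots\p_{i_k}\phi|^2$, with the sum over all $i_1,\dots,i_k$, and ``$:$'' is the associated inner product. Maps in $\W^{k,\infty}_{\rm loc}$ are identified with their $\Co^{k-1}$ representatives. Unless stated otherwise, $C$ denotes constants depending only on $n,N,k$.

\head{The space $\W^{k,\infty}_0$.} For a bounded open set $\mO$, this is the sequential weak* closure of $\Co^\infty_c(\mO;\R^N)$. Its elements are always extended by zero. They then lie in $\W^{k,\infty}(\R^n;\R^N)$, and their derivatives of order less than $k$ vanish outside $\mO$.

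Conversely, if $\phi\in\W^{k,\infty}_{\rm loc}(\R^n;\R^N)$ and these derivatives vanish on $\p\mO$, then $\phi|_\mO\in\W^{k,\infty}_0(\mO;\R^N)$. Indeed, $|\D^i\phi|=O(\dist(\cdot,\p\mO)^{k-i})$ in $\mO$. Hence cutting $\phi$ off at distance $\delta$ from $\p\mO$ and mollifying gives approximations which are bounded in $\W^{k,\infty}$.

\head{Jets.} Let $\mP$ be the space of $\R^N$-valued polynomials on $\R^n$ of degree at most $k-1$, and let $\T_x\phi\in\mP$ be the Taylor polynomial of $\phi$ at $x$. For $\pi\in\mP$ and $r>0$ we set
\[
\|\pi\|_{x,r}:=\max_{0\leq i<k}r^{i-k}|\D^i\pi(x)| .
\]
For $r\leq r'$ we have the following inequalities, which will be used freely:
\begin{equation}\label{2.1}
\Big(\frac r{r'}\Big)^k\|\pi\|_{x,r}\leq\|\pi\|_{x,r'}\leq\frac r{r'}\|\pi\|_{x,r},\qquad
\|\pi\|_{y,r}\leq C\Big(1+\frac{|x-y|}{r}\Big)^{k-1}\|\pi\|_{x,r}.
\end{equation}

\begin{lemma}[Jets along paths]\label{LemPath}
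Let $\gamma$ be a path of length at most $\ell$ with endpoints $x,y$. Let $\phi$ be $\Co^{k-1}$ near $\gamma$, and suppose that the oscillation of $\D^{k-1}\phi$ on $\gamma$ is at most $\omega$. Then
\[
\|\T_x\phi-\T_y\phi\|_{x,\ell}\leq\omega/\ell .
\]
The same holds if $\phi$ is given by different maps on finitely many consecutive arcs of $\gamma$, provided their Taylor polynomials agree at the junctions.
\end{lemma}

\head{Proof of Lemma \ref{LemPath}.} Subtracting $\T_y\phi$, we may assume $\T_y\phi=0$. Then $|\D^{k-1}\phi|\leq\omega$ on $\gamma$. Successive integrations along $\gamma$ give $|\D^i\phi|\leq\omega\ell^{k-1-i}$ on $\gamma$ for all $i<k$. \qed

\head{Whitney fields.} A family $(\pi_x)_{x\in F}\subseteq\mP$ is called \emph{$M$-compatible} if
\[
\|\pi_x-\pi_y\|_{x,|x-y|}\leq M\quad\text{for all distinct }x,y\in F.
\]
We use the following form of Whitney's theorem. It follows from \cite[Chapter VI, Theorem 4]{St} after subtracting one $\pi_x$ and rescaling $F$ to unit diameter.

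\begin{theorem}[Whitney]\label{Whitney}
If $F\subseteq\R^n$ is compact and $(\pi_x)_{x\in F}$ is $M$-compatible, there is $\psi\in\W^{k,\infty}_{\rm loc}(\R^n;\R^N)$ with $\T_x\psi=\pi_x$ on $F$ and $|\D^k\psi|\leq CM$ a.e.
\end{theorem}

\begin{lemma}[Jets on a convex hypersurface]\label{LemShell}
Let $n\geq2$, let $U\subseteq\R^n$ be bounded, open and convex, and let $U'$ be a strictly larger dilate of $U$ about a point of $U$. If $\phi\in\W^{k,\infty}(\R^n;\R^N)$ and $|\D^k\phi|\leq M$ a.e.\ on $U'\setminus\overline U$, then $(\T_x\phi)_{x\in\p U}$ is $C_UM$-compatible. The constant $C_U$ does not depend on $U'$ and is unchanged by dilations of $U$.
\end{lemma}

\head{Proof of Lemma \ref{LemShell}.} Since $\p U$ is bi-Lipschitz equivalent to a sphere, any $x,y\in\p U$ are joined in $\p U$ by a path of length at most $C_U|x-y|$. Slight dilates of this path lie in $U'\setminus\overline U$, where $\D^{k-1}\phi$ is locally $M$-Lipschitz. Apply Lemma \ref{LemPath} to them and pass to the limit. \qed

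\section{Construction of the boundary data and the weight}\label{Sec3}

In this section and the next, $n\geq2$ and $(N,k)\neq(1,1)$. We identify $\R^2$ with $\R^2\times\{0\}\subseteq\R^n$. After a translation and a dilation we may assume that
\[
Q:=(0,1)^2\times(-1,1)^{n-2}\Subset\Om .
\]
The construction involves the following parameters, fixed in this order:
\[
\e>0\text{ small},\qquad R:=\e^{-4},\qquad\mu>0\text{ small},\qquad\nu\in(0,\mu)\text{ small},\qquad j_0\in\N\text{ large}.
\]
Each depends only on $n,N,k,\Om$ and on the preceding ones. The constants $C$ depend on none of these parameters.

\head{The boundary data.} Let $\mathbf e_1,\ldots,\mathbf e_N$ be the standard basis of $\R^N$. For $i=1,2$ we define a tensor $\bG_i$, a scalar-valued homogeneous differential operator $\Lambda_i$ of order $k-1$, and a homogeneous polynomial $q_i\in\mP$ of degree $k-1$.

If $k=1$, so that $N\geq2$, we set
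\[
g:=x_1\mathbf e_1+x_2\mathbf e_2,\qquad\bG_i:=\D(x_i\mathbf e_i),\qquad\Lambda_i\phi:=\phi_i,\qquad q_i:=\mathbf e_i .
\]
If $k\geq2$, we set $g:=c_k(x_1x_2^{k-1}+x_1^{k-1}x_2)\mathbf e_1$, where $c_k>0$ is such that $|\D^kg|=1$. We put $\bG_1=\bG_2:=\D^kg$ and
\[
\Lambda_1\phi:=c_kk!\,\big(\p_2^{k-1}+\p_1^{k-2}\p_2\big)\phi_1,\qquad
\Lambda_2\phi:=c_kk!\,\big(\p_1^{k-1}+\p_2^{k-2}\p_1\big)\phi_1 .
\]
We let $q_1,q_2$ be the multiples of $x_2^{k-1}\mathbf e_1$, $x_1^{k-1}\mathbf e_1$ respectively for which $\Lambda_iq_i=1$.

In both cases $\Lambda_i\pi$ is a constant for $\pi\in\mP$, the entries of $\bG_i$ which involve no derivative in $x_i$ vanish, and
\begin{equation}\label{3.1}
|\bG_i|=1,\qquad\bG_i:\D^k\phi=\p_i\Lambda_i\phi,\qquad\Lambda_iq_l=\delta_{il}.
\end{equation}
In particular, for every tensor $\bZ$,
\begin{equation}\label{3.2}
|\bG_i+\bZ|\leq1+\bG_i:\bZ+\tfrac12|\bZ|^2 .
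\end{equation}
The two directions play symmetric roles, so we carry out computations for $i=1$ only.

\head{Interpolation along a segment.} Consider the line $\{x_2=h\}$ in $\R^2$. For smooth $f:\R\to\R$ we set $f^\sharp(x):=f(x_1)\,q_1(x_2-h)$, recalling that $q_1$ depends on $x_2$ only. At points $x$ of this line,
\begin{equation}\label{3.3}
\T_xf^\sharp=f(x_1)\,q_1(\cdot-x),\qquad\D^kf^\sharp=f'(x_1)\,\D^k(x_1q_1),\qquad\bG_1:\D^kf^\sharp=f'(x_1).
\end{equation}
By the Leibniz rule, bounds $|f^{(m)}|\leq A\ell^{1-m}$ for $0\leq m\leq k+1$ imply $|\D^mf^\sharp|\leq CA\ell^{k-m}$ for the same $m$, within distance $\ell$ of the line.

\begin{lemma}\label{LemInt}
There is $C_0=C_0(n,N,k)$ with the following property. Let $[x,y]\subseteq\R^2$ be a segment of length $\ell$ pointing in the positive $x_i$-direction. Let $\pi,\pi'\in\mP$ satisfy $\|\pi\|_{x,\ell},\|\pi'\|_{y,\ell}\leq A$. Then there is a smooth $\psi$ with $\T_x\psi=\pi$, $\T_y\psi=\pi'$,
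\[
\bG_i:\D^k\psi=(\Lambda_i\pi'-\Lambda_i\pi)/\ell\quad\text{on }[x,y],
\]
and $|\D^m\psi|\leq C_0A\ell^{k-m}$ for $0\leq m\leq k+1$, within distance $\ell$ of $[x,y]$.
\end{lemma}

\head{Proof of Lemma \ref{LemInt}.} Let $\theta$ be a fixed smooth step function of $x_1$, rescaled so that it is $0$ near $x$ and $1$ near $y$. The map $\psi_0:=(1-\theta)\pi+\theta\pi'$ has the required Taylor polynomials and obeys bounds of the required form for every $m$. By \eqref{3.1}, the mean of $\bG_1:\D^k\psi_0$ over $[x,y]$ is $c:=(\Lambda_1\pi'-\Lambda_1\pi)/\ell$. Hence $c-\bG_1:\D^k\psi_0$ has a primitive $f$ along the line which vanishes at both endpoints. By \eqref{3.3}, we may take $\psi:=\psi_0+f^\sharp$. \qed

\head{The network.} Fix an integer $b\geq3$ with $b^2\geq16C_0$, depending only on $n,N,k$. For $j\geq j_0$ we write
\[
h_j:=b^{-j},\qquad t_j:=1-1/j,\qquad\|\pi\|_j:=\|\pi\|_{0,h_j},
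\]
and we let $i(j):=1$ for even $j$ and $i(j):=2$ for odd $j$. For even $j$ we set
\[
p_{j+1}:=(h_j/b,\,h_j),\qquad p_j:=(bh_j,\,h_j),\qquad y_j:=(2bh_j,\,h_j),\qquad z_j:=(1,\,h_j).
\]
The \emph{wire} of stage $j$ is the segment $W_j:=[p_{j+1},z_j]$. The \emph{ties} of stage $j$ are the segments
\[
\{mh_j\}\times[h_{j+2},h_j],\qquad m=1,\ldots,b^j-1 .
\]
For odd $j$ we use the same formulae with the two coordinates exchanged. The two resulting definitions of each $p_j$ agree.

Two distinct wires meet only if they are consecutive, and $W_j\cap W_{j+1}=\{p_{j+1}\}$. A tie of stage $j$ has its \emph{top} on $W_j$ and its \emph{foot} on $W_{j+2}$. The foot is the top of a tie of stage $j+2$. Thus every tie is continued in a straight line, by further ties, to a point of $\p[0,1]^2$ other than the origin.

\begin{figure}[ht]
\begin{tikzpicture}[scale=0.62]
\draw (0,0) rectangle (8,8);
\draw[very thick] (1,2)--(8,2) (4,2)--(4,8) (1,0.5)--(1,8) (0.25,0.5)--(8,0.5) (0.25,0.125)--(0.25,8) (0.06,0.125)--(8,0.125);
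\foreach \x in {2,4,6} \draw[gray] (\x,0.5)--(\x,2);
\foreach \x in {0.5,1,...,7.5} \draw[gray] (\x,0.125)--(\x,0.5);
\foreach \y in {1,2,...,7} \draw[gray] (0.25,\y)--(1,\y);
\draw[gray] (1,4)--(4,4);
\fill (1,2) circle (3pt) (4,2) circle (3pt) (8,2) circle (3pt);
\node[above right] at (1,2) {\small $p_{j+1}$};
\node[above right] at (4,2) {\small $p_j$};
\node[right] at (8,2) {\small $z_j$};
\node[above] at (6.6,2) {\small $W_j$};
\node[right] at (4,6.5) {\small $W_{j-1}$};
\node[right] at (1,6.5) {\small $W_{j+1}$};
\node[below left] at (0,0) {\small $0$};
\end{tikzpicture}
\caption{Wires (thick) and ties (thin), drawn with ratio $2$ in place of $b$.}\label{Fig}
\end{figure}

The endpoints of wires and ties are called \emph{vertices}. The \emph{edges} of stage $j$ are the ties of stage $j$ and the pieces of $W_j$ between consecutive vertices. Their lengths lie in $[h_j/2,h_j]$, their endpoints lie in $h_{j+2}\mathbb Z^2$, and they are contained in $\{h_{j+2}\leq\min(x_1,x_2)\leq h_j\}$. Distinct edges meet only in common vertices. We claim that
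\begin{equation}\label{3.4}
\dist(e,e')\geq h_{j+4}\quad\text{for disjoint edges $e,e'$ of stages $j\leq j'$}.
\end{equation}
If $j'\leq j+2$, both are axis-parallel segments of the lattice $h_{j+4}\mathbb Z^2$. If $j'\geq j+3$, we compare the values of $\min(x_1,x_2)$. Also, an edge of stage $j$ which does not end at $z_j$ has distance at least $h_{j+2}$ from $\p Q$.

\head{Spindles.} Given a segment $e$, let $\mathrm{pr}_e$ be the orthogonal projection of $\R^n$ onto its line. When $\mathrm{pr}_ex\in e$, let $d_e(x)$ be the distance from $\mathrm{pr}_ex$ to the nearer endpoint of $e$. The \emph{spindle} of aperture $\kappa$ about $e$ is the convex body
\[
\big\{x\in\R^n:\ \mathrm{pr}_ex\in e,\ |x-\mathrm{pr}_ex|\leq\kappa\,d_e(x)\big\},
\]
and the corresponding \emph{doubled} spindle has aperture $2\kappa$. For an edge $e$ of stage $j$, let $S_e$ be the spindle of aperture $h_j^2$. The doubled spindle lies within distance $h_j^3$ of $e$. For large $j_0$, the doubled spindles therefore meet one another only at common vertices, and meet $\p Q$ only at the points $z_j$. They form a locally finite family in $Q$.

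\head{Shells.} Let $Q'\Subset\Om$ be a slightly larger dilate of $Q$ about its centre, and let $\Sigma_0:=Q'\setminus\overline Q$. If $\Om$ is not convex, this is the only shell. If $\Om$ is convex, we also set
\[
\Om_m:=(1-r_m)\Om,\qquad\Sigma_m:=(1-r_m/2)\Om\setminus\overline{\Om_m},\qquad r_{m+1}:=r_m^{k+1}\qquad(m\geq1),
\]
where $r_1\in(0,1/4)$ is so small that $Q'\Subset\Om_1$. Note that $0\in\Om$.

\head{Anchors.} The four \emph{anchors} are the maximal open segments in $\Om$ which contain a side of the square $[0,1]^2$. We divide each anchor into closed \emph{anchor pieces}, accumulating only at its two ends. The four sides of the square are among the pieces. If $\Om$ is convex, the eight points at which the anchors cross $\p\Om_m$ are among the points of division, for every $m$.

About each anchor piece $e$ we take a spindle $S_e$. The apertures are at most $1/10$, and so small that the doubled spindles lie in $\Om$ and have disjoint interiors. If $e$ is a side of the square, we cut $S_e$ and its double along the hyperplane containing the corresponding face of $Q$, and keep only the closed half lying outside $Q$. No anchor spindle then meets $Q$.

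For convex $\Om$ we need two further properties, both ensured by small apertures. First, the spindles of the four sides lie in $\Om_1$. Second, let $z\in\p\Om_m$ be a crossing point, and let $e$ be a piece of the same anchor between the square and $z$. Then $S_e\subseteq\Om_m\cup\{z\}$ and
\begin{equation}\label{3.5}
|x-z|\leq C_\Om\dist(x,\p\Om_m)\quad\text{for }x\in S_e .
\end{equation}
For $x\in e$, \eqref{3.5} holds because $\dist(\cdot,\p\Om_m)$ is concave in $\Om_m$ and bounded below on the square, uniformly in $m$. It extends to $S_e$ because $|x-\mathrm{pr}_ex|\leq\kappa|\mathrm{pr}_ex-z|$ there.

\head{The weight.} Up to a null set, we define
\begin{equation}\label{3.6}
a:=\begin{cases}
1&\text{on the anchor spindles},\\
t_j&\text{on the spindles of the edges of }W_j,\\
\mu&\text{on the spindles of the ties, and on the shells outside the anchor spindles},\\
\nu&\text{elsewhere in }\Om .
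\end{cases}
\end{equation}
Thus $\nu\leq a\leq1$. In what follows, $\E$ is the functional \eqref{1.3} with this weight.

\begin{lemma}[A reference map]\label{LemRef}
There is $w\in g+\W^{k,\infty}_0(\Om;\R^N)$ with $|\D^kw|\leq C$ such that $\D^kw=\bG_i$ a.e.\ on $S_e$ whenever $e$ is an edge or an anchor piece parallel to the $x_i$-axis. In particular, $\E(w,\Om)\leq1$.
\end{lemma}

\head{Proof of Lemma \ref{LemRef}.} If $k\geq2$, take $w:=g$. If $k=1$, let $w:=g$ outside the doubled spindles. Inside the doubled spindle about $e$ let
\[
w:=g+\zeta_e\,(g\circ\mathrm{pr}_e-g),\qquad\zeta_e(x):=\min\Big\{1,\ 2-\frac{|x-\mathrm{pr}_ex|}{\kappa\,d_e(x)}\Big\},
\]
where $\kappa$ is the aperture of $S_e$. There we have $|g\circ\mathrm{pr}_e-g|\leq2\kappa d_e$ and $|\D\zeta_e|\leq C/(\kappa d_e)$. Each correction is thus $C$-Lipschitz. It vanishes on the boundary of its doubled spindle, including the flat face when $e$ is a side of the square. On $S_e$ we have $w=g\circ\mathrm{pr}_e$, whose gradient is $\bG_i$. The last assertion follows from \eqref{3.6}, since $C\mu\leq1$. \qed

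\section{Non-existence for the weighted functional}

In this section we prove Theorem \ref{ThmA}. Given $u\in\W^{k,\infty}_g(\Om;\R^N)$, we always write
\[
\phi:=u-w\in\W^{k,\infty}_0(\Om;\R^N).
\]
We need four lemmas. The first is used only for part (ii).

\begin{lemma}[The shells bound the energy]\label{LemBound}
If $\Om$ is convex and $u\in\W^{k,\infty}_g(\Om;\R^N)$ is a localised absolute minimiser, then $\E(u,\Om)\leq1$.
\end{lemma}

\head{Proof of Lemma \ref{LemBound}.} Let $E:=\E(u,\Om)<\infty$. In this proof $C$ may depend on $\Om$. The symbols $O(\cdot)$ and $o(1)$ refer to $m\to\infty$ and may depend on $u$.

The derivatives of $\phi$ of order less than $k$ are $O(r_m)$ on $\p\Om_m$. The eight crossing points on $\p\Om_m$ converge to eight distinct points of $\p\Om$. Using fixed cut-off functions near the latter, we find smooth maps $\psi_m$ with $\|\psi_m\|_{\Co^k(\R^n)}=O(r_m)$ such that $\T_z\psi_m=\T_z\phi$ at each crossing point $z\in\p\Om_m$.

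Let $K_m$ be the union of $(1-r_{m-1}/2)\overline\Om$ and of the anchor spindles contained in $\overline{\Om_m}$. Consider the field
\[
\pi_x:=\T_x(\phi-\psi_m)\ \text{ on }\p\Om_m,\qquad\pi_x:=0\ \text{ on }K_m .
\]
It is well defined, since the two sets meet only at the crossing points. We claim that it is $CM$-compatible, where $M:=(E+1)/\mu+o(1)$.

On $\p\Om_m$ this follows from Lemma \ref{LemShell}, as $a\geq\mu$ on $\Sigma_m$. Now let $y\in\p\Om_m$ and $x\in K_m$. If $x\in(1-r_{m-1}/2)\overline\Om$, then $|x-y|\geq r_{m-1}/C$, so that
\[
\|\pi_y\|_{x,|x-y|}=O\big(r_m/r_{m-1}^k\big)=o(1).
\]
Otherwise, \eqref{3.5} gives a crossing point $z$ with $|y-z|\leq C|x-y|$. Since $\pi_z=0=\pi_x$, the claim follows from the compatibility on $\p\Om_m$.

Let $\eta_m$ be the Whitney extension of this field, and let $v:=w+\psi_m+\eta_m$. Then $v-u\in\W^{k,\infty}_0(\Om_m;\R^N)$. On $K_m$ we have $a|\D^kv|\leq1+o(1)$ a.e. On $\Om_m\setminus K_m$ we have $a=\nu$, so that $a|\D^kv|\leq C\nu M$. Our choice of $\nu$ ensures $C\nu/\mu\leq1/4$. By minimality on $\Om_m\Subset\Om$,
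\[
\E(u,\Om_m)\leq\max\{1,(E+1)/4\}+o(1).
\]
Letting $m\to\infty$ gives $E\leq\max\{1,(E+1)/4\}$, whence $E\leq1$. \qed

\begin{lemma}[Energy along a segment]\label{LemSeg}
Let $[x,y]$ be a segment of length $L$ pointing in the positive $x_i$-direction. Suppose that, up to its endpoints, it is a union of edges or anchor pieces on whose spindles $|\D^ku|\leq\lambda$ a.e. Then
\begin{equation}\label{4.1}
\int_{[x,y]}|\p_i\D^{k-1}\phi|^2\leq L(\lambda^2-1)+2\big(\Lambda_i\T_x\phi-\Lambda_i\T_y\phi\big).
\end{equation}
\end{lemma}

\head{Proof of Lemma \ref{LemSeg}.} Let $\mathbf Y$ be obtained from $\D^k\phi$ by replacing with zero all entries which involve no derivative in $x_i$. Almost everywhere on the spindles we have
\[
|\bG_i+\mathbf Y|\leq|\D^ku|\leq\lambda,\qquad|\p_i\D^{k-1}\phi|\leq|\mathbf Y|,\qquad\bG_i:\mathbf Y=\p_i\Lambda_i\phi .
\]
Expanding the square gives
\[
|\p_i\D^{k-1}\phi|^2+2\,\p_i\Lambda_i\phi\leq\lambda^2-1 .
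\]
This is a closed convex constraint on the derivative of the Lipschitz map $\D^{k-1}\phi$ in the $x_i$-direction. It holds, within the spindles, on almost every line parallel to $[x,y]$. By weak* convergence it holds a.e.\ on $[x,y]$ itself. Integration gives \eqref{4.1}. \qed

\medskip

The next lemma transfers minimality from $\Om$ to the network.

\begin{lemma}[Comparison on the network]\label{LemComp}
Let $u\in\W^{k,\infty}_g(\Om;\R^N)$ be a localised absolute minimiser with $\E(u,\Om)\leq1$. Let $\mE$ be a family of edges such that every ball about the origin contains all but finitely many of them. Let $\lambda\geq1/2$, and let smooth maps $(\psi_e)_{e\in\mE}$ satisfy the following.
\begin{itemize}
\item[(a)] At each vertex $z$, the polynomial $\T_z\psi_e$ is the same for all $e\in\mE$ containing $z$. It equals $\T_z\phi$ if $z$ lies on $\p Q$ or on an edge not in $\mE$.
\item[(b)] We have $a|\D^k(w+\psi_e)|\leq\lambda$ a.e.\ on $S_e$, for all $e\in\mE$.
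\end{itemize}
Then $\E(u,S_e)\leq\lambda$ for all $e\in\mE$.
\end{lemma}

\head{Proof of Lemma \ref{LemComp}.} We may assume $\lambda\leq1$. Let $F$ be the union of $\p Q$ and of the spindles of all edges. This set is compact. Put $\pi_x:=\T_x\psi_e$ if $x\in S_e$ with $e\in\mE$, and $\pi_x:=\T_x\phi$ at the other points of $F$. By (a), this field is well defined, and it equals $\T_x\phi$ on $\p Q$ and on $S_e$ for $e\notin\mE$. On each spindle it comes from a map whose $k$-th derivative is bounded by $2/\mu$.

We claim that the field is $C/\mu$-compatible. On $\p Q$ this follows from Lemma \ref{LemShell}, as $a\geq\mu$ on $\Sigma_0$. By Lemma \ref{LemPath} and \eqref{2.1}, it now suffices to show the following for all $x,y\in F$: either $x$ is joined to $y$, or each of them is joined to $\p Q$, by paths in the spindles of length at most $C|x-y|$.

If $x,y$ lie in one spindle, we use the segment between them. If they lie in two spindles with a common vertex, we pass through that vertex. The length is at most $C|x-y|$, since the two edges are perpendicular or opposite. If $x$ lies in the spindle ending at $z_j$ and $y\in\p Q$, we use $[x,z_j]$, whose length is at most $C\dist(x,\p Q)$.

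In all other cases with $x$ or $y$ in a spindle, \eqref{3.4} and the remark after it give $|x-y|\geq h_{j+4}/2$, where $j$ is the smaller of the stages involved. From a spindle of stage $j'\geq j$ we reach $\p Q$ within length $3h_{j'}$, by moving to the top of a tie and then following ties. This path meets only finitely many edges of $\mE$, because it stays away from the origin. The claim is proved.

Let $\psi$ be the Whitney extension of the field. The set
\[
\mO:=Q\setminus\bigcup_{e\notin\mE}S_e
\]
is open, $\mO\Subset\Om$, and $\psi-\phi\in\W^{k,\infty}_0(\mO;\R^N)$. On the spindles of $\mE$ we have $a|\D^k(w+\psi)|\leq\lambda$ by (b). On the rest of $\mO$ we have $a=\nu$, so this quantity is at most $C\nu/\mu\leq1/2$. Hence $\E(u,\mO)\leq\E(w+\psi,\mO)\leq\lambda$. \qed

\medskip

Finally, we construct an almost optimal competitor on a wire. We set $C_1:=3(2b)^k$.

\begin{lemma}[A competitor on a wire]\label{LemWire}
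Let $j\geq j_0$, $i=i(j)$, and let $\pi\in\mP$ satisfy $\|\pi\|_{j+1}\leq C_1$. Let $L$ be the length of $W_j$ and $\beta:=\Lambda_i\pi/L$, so that $|\beta|\leq Ch_j$. There is a smooth $\psi$ such that
\begin{itemize}
\item[(a)] $\T_{p_{j+1}}\psi=\pi$ and $\T_{z_j}\psi=0$;
\item[(b)] $|\bG_i+\D^k\psi|\leq1-\beta+Ch_j/R$ on the spindles of $W_j$;
\item[(c)] $\|\T_{p_j}\psi\|_j\leq C_1$, and $\|\T_x\psi\|_{x,h_j}\leq CR^{k-1}$ for all $x\in W_j$.
\end{itemize}
\end{lemma}

\head{Proof of Lemma \ref{LemWire}.} Let $j$ be even and $h:=h_j$. By the choice of the parameters, $R>2b$ and $8Rh<1$. Fix a smooth $\chi:\R\to[0,1]$ which is $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Set
\[
\psi_0(x):=\chi\Big(\frac{x_1}{Rh}\Big)\pi(x),\qquad\vartheta(s):=\chi\Big(\frac{s}{2Rh}\Big).
\]
Within distance $h$ of $W_j$ we have
\begin{equation}\label{4.2}
|\D^m\psi_0|\leq Ch\,(Rh)^{k-1-m}\,\vartheta(x_1),\qquad0\leq m\leq2k+1 .
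\end{equation}
In particular $|\D^k\psi_0|\leq C\vartheta/R$. For a number $B\in[0,R]$ to be chosen, define $f$ and $c\in\R$ by
\[
f'(s)=c-BR^{-2}\vartheta(s)-\bG_1:\D^k\psi_0(s,h),\qquad f(h/b)=f(1)=0 .
\]
By \eqref{3.1}, the integral of $\bG_1:\D^k\psi_0$ over $W_j$ is $-\beta L$. Since $\int_0^1\vartheta\leq4Rh$ and $L\geq1/2$, we obtain
\[
0\leq c+\beta\leq8Bh/R,\qquad|f'|\leq C(\vartheta/R+h),\qquad|f^{(m)}|\leq Ch^{1-m}\quad(0\leq m\leq k+1),
\]
with $C$ independent of $B$.

We set $\psi:=\psi_0+f^\sharp$. Then (a) follows from \eqref{3.3}. On $W_j$, the tensor $\bZ:=\D^k\psi$ satisfies
\[
\bG_1:\bZ=c-BR^{-2}\vartheta,\qquad|\bZ|^2\leq C_2\big(R^{-2}\vartheta+h^2\big),
\]
where $C_2=C_2(n,N,k)$ does not depend on $B$. We take $B:=C_2$, which is allowed as $R$ is large. By \eqref{3.2},
\[
|\bG_1+\bZ|\leq1+c+C_2h^2\leq1-\beta+Ch/R\quad\text{on }W_j .
\]
The spindles lie within distance $h^3$ of $W_j$, and $|\D^{k+1}\psi|\leq C/h$ there. Passing from $W_j$ to the spindles thus costs at most $Ch^2\leq Ch/R$, which proves (b).

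The second bound in (c) follows from \eqref{4.2} and $|f|\leq Ch$. For the first, note that $\T_{p_j}\psi=\pi+f(bh)\,q_1(\cdot-p_j)$ and $|f(bh)|\leq Ch/R$. By \eqref{2.1},
\[
\|\T_{p_j}\psi\|_j\leq C_1/b+C/R\leq C_1 .
\]
This completes the proof. \qed

\head{Proof of Theorem \ref{ThmA}.} Global minimisers exist by the direct method, and their energy is at most $1$ by Lemma \ref{LemRef}. In view of Lemma \ref{LemBound}, both parts of the theorem follow once we rule out a localised absolute minimiser $u\in\W^{k,\infty}_g(\Om;\R^N)$ with $\E(u,\Om)\leq1$. Suppose that $u$ is such a map, and set
\[
\pi_j:=\T_{p_j}\phi,\qquad j\geq j_0 .
\]

\head{Step 1.} \emph{A priori bounds.} The ends of each anchor lie on $\p\Om$, where the Taylor polynomials of $\phi$ vanish. By \eqref{4.1} with $\lambda=1$, the map $\D^{k-1}\phi$ is constant along each anchor. Lemma~\ref{LemPath} yields
\begin{equation}\label{4.3}
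\T_x\phi=0\quad\text{for all }x\in\p[0,1]^2 .
\end{equation}
The staircase $p_j,p_{j+1},p_{j+2},\ldots$ runs along wires to the origin and has length at most $2bh_j$. On the spindles of the wires, $|\D^k\phi|\leq3$. By Lemma \ref{LemPath} and \eqref{4.3}, $\|\pi_j\|_{0,2bh_j}\leq3$. Hence
\begin{equation}\label{4.4}
\|\pi_j\|_j\leq C_1\quad\text{for all }j\geq j_0 .
\end{equation}
We also record why the ties never obstruct a comparison.

\begin{claim}\label{ClaimTie}
Let $e$ be a tie of stage $j$. At each endpoint $z$ of $e$, prescribe a polynomial $\pi$ with $\|\pi\|_{z,h_j}\leq A$. At the foot, we may instead prescribe $\T_z\phi$. Then the interpolant $\psi$ of Lemma \ref{LemInt} satisfies
\[
a|\D^k(w+\psi)|\leq\mu(1+CA)+1/4\quad\text{a.e.\ on }S_e .
\]
\end{claim}

\head{Proof of Claim \ref{ClaimTie}.} The foot $z$ is joined to $\p[0,1]^2$ by ties of total length $h_{j+2}$, and $|\D^k\phi|\leq2/\mu$ on their spindles. By Lemma \ref{LemPath} and \eqref{4.3}, $\|\T_z\phi\|_{z,h_{j+2}}\leq2/\mu$. Since $e$ has length $\ell\geq h_j/2$, \eqref{2.1} gives $\|\T_z\phi\|_{z,\ell}\leq4/(b^2\mu)$. Thus
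\[
|\D^k\psi|\leq CA+\frac{4C_0}{b^2\mu}\leq CA+\frac1{4\mu}\quad\text{on }S_e .
\]
As $a=\mu$ and $|\D^kw|=1$ there, the claim follows. \qed

\head{Step 2.} \emph{Finite families of edges force $u$ to be close to $w$.} We show that
\begin{equation}\label{4.5}
\|\pi_j\|_j+\|\T_{y_j}\phi\|_j\leq C\e^2\quad\text{for all }j\geq j_0 .
\end{equation}
Fix $J\geq j_0$, and let $\mE$ consist of all edges of stage at most $J$. By \eqref{4.4}, we may apply Lemma~\ref{LemWire} on $W_J$ with $\pi=\pi_{J+1}$. This gives a map $\psi_J$. For $j=J-1,\ldots,j_0$ in turn, we apply the lemma on $W_j$ with $\pi=\T_{p_{j+1}}\psi_{j+1}$, and obtain $\psi_j$. This is permitted by part (c) of the lemma.

On the edges of $W_j$ we use $\psi_j$. On a tie of stage $j\leq J$ we use the interpolant of Lemma~\ref{LemInt}. At its top we prescribe the Taylor polynomial of $\psi_j$. At its foot we prescribe that of $\psi_{j+2}$ if $j+2\leq J$, and that of $\phi$ otherwise.

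The vertices of $\mE$ which lie on $\p Q$ or on other edges are the points $z_j$, the point $p_{J+1}$, and the feet of the ties of stages $J-1$ and $J$. In view of \eqref{4.3}, hypothesis (a) of Lemma \ref{LemComp} holds.

Let $L$ be the length of $W_J$, and write $i:=i(J)$ and $\beta:=\Lambda_i\pi_{J+1}/L$. On the spindles of $W_J$, the competitor has energy at most
\[
\lambda:=t_J(1-\beta+\eta),\qquad\eta:=Ch_J/R .
\]
On those of $W_j$ with $j<J$, its energy is at most $t_j+Ch_j$. This is at most $\lambda$ for large $j_0$, because $\lambda\geq t_J-Ch_J$ and $t_J-t_j\geq1/(j^2+j)$. We also have $\lambda\geq1/2$. On the ties, the energy is at most $\mu(1+CR^{k-1})+1/4\leq1/2$, by Claim \ref{ClaimTie} and the choice of $\mu$.

Lemma \ref{LemComp} now shows that $|\D^ku|\leq1-\beta+\eta$ a.e.\ on the spindles of $W_J$. By \eqref{4.1},
\[
\int_{W_J}|\p_i\D^{k-1}\phi|^2\leq L\big((1-\beta+\eta)^2-1\big)+2L\beta=L\big(2\eta+(\eta-\beta)^2\big)\leq Ch_J/R .
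\]
The segment $[p_{J+1},y_J]$ has length at most $2bh_J$. By the Cauchy--Schwarz inequality, the oscillation of $\D^{k-1}\phi$ on it is at most $Ch_JR^{-1/2}=C\e^2h_J$. Lemma \ref{LemPath} gives
\[
\|\T_x\phi-\pi_{J+1}\|_J\leq C\e^2\quad\text{for }x\in[p_{J+1},y_J].
\]
Taking $x=p_J$ and using \eqref{2.1}, we find $\|\pi_J\|_J\leq b^{-1}\|\pi_{J+1}\|_{J+1}+C\e^2$ for every $J\geq j_0$. The supremum of $\|\pi_J\|_J$ is finite by \eqref{4.4}, and is therefore at most $C\e^2$. Taking $x=y_J$ completes the proof of \eqref{4.5}.

\head{Step 3.} \emph{An infinite family of edges allows a uniform improvement.} Now let $\mE$ consist, for all $j\geq j_0$, of the edges contained in $[p_{j+1},y_j]$ and of the ties of stage $j$ whose top lies on this segment. Every ball about the origin contains all but finitely many of these edges.

The feet of the ties of stage $j$ lie on $W_{j+2}$ beyond $y_{j+2}$, since $h_j=b^2h_{j+2}>2bh_{j+2}$. Hence the only vertices which $\mE$ shares with other edges are the points $y_j$ and the feet of the ties in $\mE$. No vertex of $\mE$ lies on $\p Q$.

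At the junction $p_j$ we prescribe the polynomial
\[
P_j:=\e h_j\big(q_{i(j)}+2b\,q_{i(j+1)}\big).
\]
Then $\|P_j\|_j\leq C\e$. With $i=i(j)$, the last identity in \eqref{3.1} and \eqref{4.5} give
\begin{equation}\label{4.6}
\Lambda_iP_{j+1}=2\e h_j,\qquad\Lambda_iP_j=\e h_j,\qquad|\Lambda_i\T_{y_j}\phi|\leq C\e^2h_j .
\end{equation}
We apply Lemma \ref{LemInt} on $[p_{j+1},p_j]$ with the data $P_{j+1},P_j$, and on $[p_j,y_j]$ with the data $P_j,\T_{y_j}\phi$. Both segments have length between $h_j$ and $bh_j$. By \eqref{4.6}, the resulting maps $\psi$ satisfy
\[
\bG_i:\D^k\psi\leq-\e/b+C\e^2
\]
on their segments. Within distance $h_j$ of the segments they satisfy $|\D^m\psi|\leq C\e h_j^{k-m}$ for $m\leq k+1$. Using \eqref{3.2} and $h_j\leq\e$, we obtain on the corresponding spindles
\[
a|\D^k(w+\psi)|\leq|\bG_i+\D^k\psi|\leq\lambda:=1-\e/b+C\e^2 .
\]
On each tie in $\mE$ we interpolate between the Taylor polynomial of $\psi$ at the top and that of $\phi$ at the foot. By Claim \ref{ClaimTie}, the energy there is at most $1/2\leq\lambda$.

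Lemma \ref{LemComp} applies. It gives $|\D^ku|\leq\lambda/t_j$ a.e.\ on the spindles of $[p_{j+1},y_j]$, for every $j\geq j_0$. We insert this bound and \eqref{4.5} into \eqref{4.1}. The left hand side of \eqref{4.1} is non-negative and the segment has length at least $h_j$, so
\[
(\lambda/t_j)^2\geq1-C\e^2 .
\]
Letting $j\to\infty$, we arrive at $1-\e/b+C\e^2\geq1-C\e^2$. Since $b$ and $C$ depend only on $n,N,k$, this is false for small $\e$. The theorem is proved. \qed

\section{The cases of existence and the semi-differential inequality}

We first recall the $\Le^p$ approximation. Let $\Ha$ satisfy \eqref{1.4}. For $p>n$ set
\[
\mathrm E_p(v,A):=\|\Ha(\cdot,\D^kv)\|_{\Le^p(A)},
\]
and let $u_p$ minimise the convex coercive functional $\mathrm E_p(\cdot,\Om)$ in $g+\W_0^{k,p}(\Om;\R^N)$. By comparison with $g$ and H\"older's inequality, there is a sequence $p\to\infty$ along which $u_p-g$ converges weakly in every $\W^{k,q}(\R^n)$ with $1<q<\infty$, and strongly in $\Co^{k-1}(\R^n)$. Denote the limit by $u-g$. Weak lower semi-continuity in $\W^{k,q}$ and H\"older's inequality give, as $q\to\infty$,
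\begin{equation}\label{5.1}
\E(u,A)\leq\liminf_{p\to\infty}\mathrm E_p(u_p,A)
\end{equation}
for every $A\subseteq\Om$ of positive measure. In particular, $u\in\W^{k,\infty}_g(\Om;\R^N)$ and $u$ is a global minimiser.

\head{Proof of Theorem \ref{ThmB}.} \underline{(i) $\Rightarrow$ (ii)}: This follows from Theorem \ref{ThmA}, as $a(x)|\mathbf X|$ satisfies \eqref{1.4}.

\smallskip

\noindent\underline{(ii) $\Rightarrow$ (i)}: Let $u$ be as above. Fix an open $\mO\subseteq\Om$ and $\phi\in\W^{k,\infty}_0(\mO;\R^N)$, and set $v:=u+\phi$.

\head{Case 1:} $N=k=1$. Let $\delta>0$. For large $p$, the set $A_p:=\{v-u_p>\delta\}$ satisfies $\{\phi>2\delta\}\subseteq A_p\subseteq\mO$. Comparing $u_p$ with $u_p+(v-u_p-\delta)^+$ gives
\[
\mathrm E_p(u_p,A_p)\leq\mathrm E_p(v,A_p)\leq|\Om|^{1/p}\,\E(v,\mO).
\]
By \eqref{5.1}, $\Ha(\cdot,\D u)\leq\E(v,\mO)$ a.e.\ on $\{\phi>2\delta\}$, and hence on $\{\phi>0\}$. The set $\{\phi<0\}$ is treated symmetrically. On $\{\phi=0\}$ we have $\D u=\D v$ a.e. Thus \eqref{1.2} holds.

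\head{Case 2:} $n=1$. Let $I$ be a component of $\mO$. Let $\rho_p$ be the polynomial of degree at most $2k-1$ which agrees with $u_p-u$ up to order $k-1$ at both ends of $I$. Then $\rho_p\to0$ in $\Co^k(\overline I)$. We compare $u_p$ with the map which equals $v+\rho_p$ on $I$ and $u_p$ elsewhere. By \eqref{1.4}, the functions $\Ha(x,\cdot)$ are uniformly Lipschitz, so
\[
\mathrm E_p(u_p,I)\leq|I|^{1/p}\big(\E(v,I)+o(1)\big).
\]
By \eqref{5.1}, $\E(u,I)\leq\E(v,I)$ for every $I$, which gives \eqref{1.2}. \qed

\head{Proof of Corollary \ref{Cor}.} The limits of the $\Le^p$ minimisers are global minimisers, so the second assertion follows from Theorem \ref{ThmA}(i).

For the first, it suffices to know that solutions of \eqref{1.5} are absolute minimisers. This is proved in \cite{K}, and for our supremand it can be seen directly. Let $u$ solve \eqref{1.5}, fix $\phi\neq0$, and put $E:=\E(u,\{\phi\neq0\})$. For each $\delta>0$ there is a subset of $\{\phi\neq0\}$ of positive measure on which $a|\D^ku|\geq E-\delta$ and $a^2\D^ku:\D^k\phi\geq-\delta$. On this subset,
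\[
a^2|\D^k(u+\phi)|^2\geq\big((E-\delta)^+\big)^2-2\delta .
\]
Hence $\E(u+\phi,\{\phi\neq0\})\geq E$. Since $\D^k\phi=0$ a.e.\ on $\{\phi=0\}$, \eqref{1.2} follows. \qed

\section{A smooth supremand without absolute minimisers}

In this section we prove Theorem \ref{ThmC}. The supremand is designed so that a map of non-positive energy can leave the value $0$ near $\p\B$ only by winding rapidly around a small circle. The closer to $\p\B$ this happens, the higher the frequency must be. A bound on a Cauchy--Riemann operator makes the winding persist up to a fixed inner sphere, where a Lipschitz map cannot sustain arbitrarily high frequencies. The winding maps are spirals of the kind used by Nash \cite{Na}.

\head{Notation.} We write $s:=-\log|x|$, so that $\p\B=\{s=0\}$ and $s$ increases inwards. We set
\[
\p_s:=-x\cdot\D,\qquad\p_\theta:=x_1\p_2-x_2\p_1 .
\]
For $\eta\in\R^N$, let $\hat\eta:=\eta_1+\mathrm i\eta_2\in\mathbb C$. For $P\in\R^{N\times n}$, let $P_s,P_\theta\in\mathbb C$ be the values of $\p_s\hat u,\p_\theta\hat u$ at $x$ when $\D u(x)=P$. They are bilinear in $(x,P)$. For $m\in\mathcal M:=\{4,4^2,4^3,\ldots\}$ we set
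\[
Y_m(x):=\Big(\frac{x_1+\mathrm ix_2}{|x|}\Big)^m .
\]
Then $|Y_m|\leq1$, $\p_sY_m=0$, $\p_\theta Y_m=\mathrm imY_m$ and $|\D Y_m|^2\leq2m^2/|x|^2$.

\head{The supremand.} The spheres $\{s=1/m\}$ with $m\in\mathcal M$ will be called \emph{gates}. Consider the open sets
\[
\mathcal T_m:=\Big\{(x,\eta):\ \frac1{2m}<s<2,\ \ \Big|\hat\eta-\frac{2+Y_m(x)}m\Big|<e^{-2m}\Big\},\qquad m\in\mathcal M .
\]
On $\overline{\mathcal T_m}$ we have
\begin{equation}\label{6.1}
1/m-e^{-2m}\leq|\hat\eta|\leq3/m+e^{-2m}.
\end{equation}
These intervals are pairwise disjoint, do not contain $0$, and accumulate only at $0$. In particular, the set $\mathcal A:=\{\hat\eta=0\}\cup\bigcup_m\overline{\mathcal T_m}$ is closed in $\R^n\times\R^N$.

Every open set is the positivity set of a bounded non-negative $\Co^\infty$ function. We may therefore fix bounded smooth functions $V(x,\eta)$, $\chi(x)$ and $\zeta(x)$ such that:
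\begin{itemize}
\item $V<0$ on $\bigcup_m\mathcal T_m$, $V>0$ outside $\mathcal A$, and $V=0$ elsewhere;
\item $\chi\geq0$, and $\chi$ vanishes exactly on $\p\B$ and on the gates;
\item $\zeta\geq0$, with $\zeta=0$ for $s\leq1$ and $\zeta=10$ for $s\geq3/2$.
\end{itemize}
Let $\Psi(t):=e^{-1/t}$ for $t>0$ and $\Psi(t):=0$ for $t\leq0$. Let $\Theta(t):=\int_0^t\Psi$, which is convex and non-decreasing. The functions
\[
\begin{aligned}
\Ha_1&:=\Psi(|\eta|^2)-\re P_s-\zeta(x),&\qquad\Ha_2&:=|P_s+\mathrm iP_\theta|^2-1-\zeta(x),\\
\Ha_3&:=V(x,\eta)-\chi(x),&\qquad\Ha_4&:=|P|^2-10^3
\end{aligned}
\]
are smooth, and convex in $P$. We define
\begin{equation}\label{6.2}
\Ha:=\sum_{l=1}^4\Theta(\Ha_l)-\prod_{l=1}^4\Psi(-\Ha_l).
\end{equation}
This function is smooth. It satisfies \eqref{1.6}, because $(t-1)/e\leq\Theta(t)\leq t^+$. For $c\geq0$ we have $\{\Ha\leq c\}=\{\sum_l\Theta(\Ha_l)\leq c\}$. For $c<0$ we have
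\[
\{\Ha\leq c\}=\Big\{\max_l\Ha_l<0,\ \ \sum_l\frac1{-\Ha_l}\leq\log\frac1{|c|}\Big\}.
\]
For fixed $(x,\eta)$, all these sets are convex in $P$.

We shall use only two further facts: $\Ha$ has the same sign as $\max_l\Ha_l$, and a negative upper bound for $\max_l\Ha_l$ gives one for $\Ha$. The proof therefore applies equally to the supremand $\max_l\Ha_l$, which is locally Lipschitz, is convex in $P$ and satisfies \eqref{1.6}.

\head{Proof of Theorem \ref{ThmC}.} The zero map makes every $\Ha_l$ non-positive. Let $u\in\W^{1,\infty}_0(\B;\R^N)$ be any map with $\E(u,\B)\leq0$. Then
\begin{equation}\label{6.3}
\Ha_l(\cdot,u,\D u)\leq0\quad\text{a.e.\ in }\B,\qquad l=1,\ldots,4 .
\end{equation}

\head{Step 1.} \emph{The function $\hat u$ vanishes on some gate.} For $l=3$, \eqref{6.3} holds everywhere by continuity. Thus $(x,u(x))\in\mathcal A$ on each gate $\{s=\sigma\}$. The gate is connected, so by \eqref{6.1} either $\hat u\equiv0$ on it, or there is a single $m\in\mathcal M$ with $m\geq1/(2\sigma)$ and
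\begin{equation}\label{6.4}
|\hat u-(2+Y_m)/m|\leq e^{-2m}\quad\text{on }\{s=\sigma\}.
\end{equation}
Let $\mathrm{Rot}_\theta$ denote the rotation by the angle $\theta$ in the $(x_1,x_2)$-plane. For a unit vector $\xi$ we set
\[
c_m(s,\xi):=\frac m{2\pi}\int_0^{2\pi}\hat u\big(e^{-s}\mathrm{Rot}_\theta\,\xi\big)\,e^{-\mathrm im\theta}\,\mathrm d\theta .
\]
The $m$-th Fourier coefficient of $\p_\theta\hat u$ on this circle is $\mathrm ic_m$. Hence that of $\p_s\hat u+\mathrm i\p_\theta\hat u$ is $m^{-1}\p_sc_m-c_m$. By \eqref{6.3} with $l=2$, its modulus is at most $1$ for a.e.\ $\xi$ and a.e.\ $s\in(0,1)$. This gives $\p_s(1-\re c_m)\leq m(1-\re c_m)$, and so
\[
1-\re c_m(1,\xi)\leq e^{m(1-\sigma)}\big(1-\re c_m(\sigma,\xi)\big).
\]
By continuity, this holds for every $\xi$. We take $\xi=(1,0,\ldots,0)$, for which $Y_m=e^{\mathrm im\theta}$ on the circle. If \eqref{6.4} holds, then $|c_m(\sigma,\xi)-1|\leq me^{-2m}$, and therefore
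\[
\re c_m(1,\xi)\geq1-me^{-m}\geq1/2 .
\]
But $\hat u$ is Lipschitz on the circle with $s=1$, so $c_m(1,\xi)\to0$ as $m\to\infty$ by the Riemann--Lebesgue lemma. Thus only finitely many $m$ can occur in \eqref{6.4}. Since $m\geq1/(2\sigma)$, we conclude that $\hat u\equiv0$ on every gate sufficiently close to $\p\B$. Fix such a gate $\{s=\sigma\}$.

\head{Step 2.} \emph{The map $u$ vanishes on the collar $\{0<s<\sigma\}$.} By \eqref{6.3} with $l=1$, we have $\p_su_1\geq\Psi(|u|^2)\geq0$ a.e.\ in the collar. Also, $u_1=0$ on both boundary spheres. Integration along rays gives $u\equiv0$ in the collar.

Consequently $\Ha_1=0$ there, and hence $\Ha=0$. Thus $\E(u,\B)=0$. It follows that the minimal energy is $0$, that the zero map attains it, and that the maps under consideration are exactly the global minimisers. Let $\mO$ be the concentric ball of radius $e^{-s_0}$, where $s_0:=\sigma/2$. Then
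\begin{equation}\label{6.5}
u=0\ \text{ on }\p\mO,\qquad\E(u,\mO)=0 .
\end{equation}

\head{Step 3.} \emph{A competitor of negative energy on $\mO$.} Take a large $m\in\mathcal M$ and set $\gamma:=e^{-3m}$. Define $v$ by
\[
\hat v:=\alpha(s)+\beta(s)Y_m,\qquad v_3=\cdots=v_N:=0 .
\]
Here $\alpha,\beta$ are continuous and piecewise affine, and vanish at $s_0$. Starting from $s_0$, they have the following slopes on three consecutive intervals:
\[
\begin{array}{lll}
I_1,\text{ of length }4/m:&\alpha'=1/4,&\beta'=0;\\[2pt]
I_2,\text{ of length }4(1-2\gamma)/m:\quad&\alpha'=1/4+\gamma,\quad&\beta'=1/4;\\[2pt]
I_3,\text{ ending at }s=3/2:&\alpha'=\gamma,&\beta'=0 .
\end{array}
\]
On $[3/2,2]$ both decrease affinely to $0$, and they vanish for $s\geq2$. For large $m$ we have $I_1\cup I_2\subseteq[\sigma/2,3\sigma/4]$, $0\leq m\beta\leq1-2\gamma$, and $|v|\leq4/m$. In particular, $\Psi(|v|^2)\leq e^{-m^2/16}\leq\gamma/2$. We evaluate the four functions $\Ha_l$ along $v$.

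On $I_1\cup I_2\cup I_3$ we have
\[
\re\p_s\hat v\geq\alpha'-\beta'\geq\gamma,\qquad|\p_s\hat v+\mathrm i\p_\theta\hat v|\leq\alpha'+|\beta'-m\beta|\leq1-\gamma .
\]
So $\Ha_1,\Ha_2\leq-\gamma/2$ there. For $s\geq3/2$ we have $\zeta=10$, $|\p_s\hat v|\leq1$ and $|\p_\theta\hat v|\leq1$, so $\Ha_1,\Ha_2\leq-1$. Throughout $\mO$ we have $|\D v|^2\leq3e^4$, so $\Ha_4\leq-1$.

It remains to consider $\Ha_3$. On $\{\sigma/2\leq s\leq3\sigma/4\}$ and on $\{s\geq3/2\}$, the function $\chi$ has a positive lower bound independent of $m$. Moreover $V(\cdot,v)\to0$ uniformly as $m\to\infty$, since $V(\cdot,0)=0$. Hence $\Ha_3$ has a negative upper bound on these sets for large $m$. On $I_3$ we have
\[
|\alpha-2/m|+|\beta-1/m|\leq3\gamma<e^{-2m},\qquad1/(2m)<s<2 .
\]
The graph of $v$ over $\{s\in I_3\}$ is thus a compact subset of $\mathcal T_m$. On it, $\Ha_3\leq V$ again has a negative upper bound.

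We conclude that $\E(v,\mO)<0$ for large $m$. By \eqref{6.5}, $v-u\in\W^{1,\infty}_0(\mO;\R^N)$ and $\E(v,\mO)<\E(u,\mO)$. This proves the theorem. \qed

\end{document}
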